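# Contextual Bandits with Knapsacks via Regression Oracles: A Short Proof by Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the stochastic contextual bandit with knapsacks (CBwK) problem under general realizability. Han et al. (2023) proved that their algorithm SquareCBwK reduces this problem to online regression. We give a one-page proof of their regret theorem, for the same algorithm and benchmark, that invokes no earlier lemma. The proof treats the algorithm's slack variable as the price of time and splits the total reward into payment and profit. The payment is large on every sample path, and stopping early can only improve the lower bound on the expected profit. No linear program, equilibrium argument or concentration inequality is needed. The resulting bound has explicit constants and holds for small budgets as well.

## 1 INTRODUCTION

In a contextual bandit problem, a learner repeatedly sees a context, chooses one of $K$ arms and collects a random reward. In contextual bandits with knapsacks (CBwK), each choice also consumes $d$ resources. Play ends after $T$ rounds, or sooner if some resource exhausts its budget $B$. A poor decision can therefore cost both the current reward and the chance to play later rounds.

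Under realizability, the mean rewards and costs belong to known function classes. Agrawal and Devanur (2016) treated linear classes. For general classes, Han et al. (2023) proposed SquareCBwK, which combines the regression-based arm selection of Foster and Rakhlin (2020) with a mirror descent update of dual variables. Their main result, Theorem 3.1, bounds its expected regret by the errors of two online regression oracles. Slivkins et al. (2024) obtained a similar result independently.

Both proofs have several layers. Han et al. pass to a static program, import an exploration lemma and a mirror descent regret bound, and apply martingale concentration four times. Slivkins et al. give a modular proof, which is brief because it invokes the theorems for SquareCB and for LagrangeBwK (Immorlica et al., 2019). The latter rests on a linear relaxation and on approximate equilibria of a repeated stochastic game. This suggests a question:

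*Can the guarantee of SquareCBwK be derived directly from its update formulas?*

We show that it can. Once time is counted as a resource, the dual variables are prices with a fixed sum $Z$. Call the priced consumption of a round its *payment*, and the reward minus the payment its *profit*. The algorithm stops only when some resource, possibly time, is used up, so it always pays at least about $ZB$ in total. At any fixed prices the benchmark pays at most $ZB$, so its expected profit is at least its value minus $ZB$. The arm selection rule nearly secures this profit. Adding payment and profit cancels $ZB$ and proves the theorem.

### 1.1 Our contributions

**A Self-Contained Proof:** We prove Theorem 3.1 of Han et al. from three elementary inequalities, each derived in a few lines. Table 1 shows what they replace. The individual calculations have precedents, credited in Section 1.2. Our contribution is the decomposition under which they suffice for this theorem.

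**An Explicit Bound for General Budgets:** The same proof covers every budget and all learning rates, and needs the oracle guarantees only in expectation. In Section 4, retuning the step size reduces the dual term from order $Z\sqrt{T\log(d+1)}$ to order $Z\sqrt{B\log(d+1)}$.

*Table 1: Ingredients of the proofs.*

| Task | Han et al. (2023) | Slivkins et al. (2024), including invoked theorems | This paper |
|---|---|---|---|
| Prices and stopping | Cited mirror descent bound, two stopping cases | Dual regret bound, approximate equilibrium | Inequality (8) |
| Benchmark | Static program, cited relaxation lemma | Linear program, value of its Lagrangian game | Inequality (9) |
| Exploration | Cited SquareCB lemma | Cited SquareCB theorem | Inequality (10) |
| Randomness | Freedman once, Azuma–Hoeffding three times | Martingale concentration | Tower rule |

### 1.2 Other related works

**Bandits with Knapsacks and Pricing:** The closest argument in spirit is the analysis of PrimalDualBwK by Badanidiyuru et al. (2018), which builds on Garg and Könemann (2007). We take from it the treatment of time as a resource and the pairing of a multiplicative-weights bound with weak duality. That algorithm maximizes an optimistic reward-to-cost ratio and needs confidence bounds. The time resource also appears in Immorlica et al. (2019) and Slivkins et al. (2024). The potential calculation behind (8) is the standard one for multiplicative weights (Freund and Schapire, 1997). Splitting reward into payment and profit is the revenue–utility decomposition used for posted prices (Feldman et al., 2015; Dütting et al., 2017).

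**Analyses in Expectation:** Avoiding concentration is not new. Balseiro et al. (2023) use the dual function and optional stopping for online allocation, where outcomes are visible before each decision. Wang et al. (2026, Lemma 15) give a reduction in expectation for sparse linear CBwK. Both go through the regret of the dual player and choose a comparator according to how play stopped. Guo and Liu (2024, 2025) analyze different algorithms by Lyapunov drift. Sarkar and Sinha (2026) give a compact drift analysis with regression oracles, in a setting where play continues after the budget is spent.

**Inverse Gap Weighting:** The arm selection rule is due to Abe and Long (1999). Inequality (10) is Lemma 3 of Foster and Rakhlin (2020). We prove it by completing a square, in the manner of Foster et al. (2020) and Foster and Rakhlin (2023, Proposition 9).

## 2 PRELIMINARIES

**Notations** We write $[n]=\{1,\dots,n\}$. The symbols $\lesssim$, $O$ and $\Omega$ hide absolute constants. Logarithms are natural.

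### 2.1 Basic setup

There are $T\ge2$ rounds, $K$ arms and $d$ resources, each with budget $B>0$. A budget above $T$ never binds, so we take $B\le T$. Han et al. also need this normalization, since their dual losses have gradients in $[-1,1]^d$.

In round $t$, a context $x_t\sim P_{\mathcal X}$ is drawn independently of the past. The learner chooses $a_t\in[K]$ and observes a reward $r_t\in[0,1]$ and a consumption $\boldsymbol c_t\in[0,1]^d$. Given everything that precedes it, the law of this outcome depends only on $(x_t,a_t)$. Arm $K$ is a null arm, with zero reward and zero consumption.

**Assumption 2.1.** *For known classes $\mathcal F$ and $\mathcal G$, there are $f^*\in\mathcal F$ and $\boldsymbol g^*\in\mathcal G$ with $\mathbb E[r_t\mid x_t,a_t]=f^*(x_t,a_t)$ and $\mathbb E[\boldsymbol c_t\mid x_t,a_t]=\boldsymbol g^*(x_t,a_t)$.*

Let $C_{t,j}=\sum_{s\le t}c_{s,j}$. Play ends at the first round $\tau$ in which $C_{\tau,j}\ge B-1$ for some $j\in[d]$, or at $\tau=T$ if there is no such round. A strict inequality in this rule would change nothing below. Let $\mathrm{OPT}_{\mathrm{DP}}$ be the expected total reward of the best dynamic policy that knows the instance and respects the budgets.

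**Definition 2.1.** *The regret is $\mathrm{Reg}(T)=\mathrm{OPT}_{\mathrm{DP}}-\mathbb E\sum_{t=1}^{\tau}r_t$.*

### 2.2 Online Regression Oracles

After seeing $x_t$, oracles $\mathcal R^r$ and $\mathcal R^c$ return predictions $\hat r_{t,a}\in[0,1]$ and $\hat{\boldsymbol c}_{t,a}\in[0,1]^d$ for every arm. We assume that, for known positive numbers $R^r=\mathrm{Reg}^r_{\mathrm{sq}}(T)$ and $R^c=\mathrm{Reg}^c_{\mathrm{sq}}(T)$,

$$
\mathbb E\sum_{t=1}^{\tau}\big(\hat r_{t,a_t}-f^*(x_t,a_t)\big)^2\le R^r,
\qquad
\mathbb E\sum_{t=1}^{\tau}\big\|\hat{\boldsymbol c}_{t,a_t}-\boldsymbol g^*(x_t,a_t)\big\|_\infty^2\le R^c. \tag{1}
$$

Han et al. assume these bounds over $T$ rounds and without the expectations. That implies (1), because the summands are nonnegative.

### 2.3 Online Mirror Descent

SquareCBwK updates its dual variable by mirror descent with the entropy regularizer and one slack coordinate. With step size $\eta$ and a uniform start, resource $j$ has weight $\exp\big(\eta\sum_{s<t}(c_{s,j}-B/T)\big)$ in round $t$, and the slack has weight $1$. The weights are then normalized to sum to a radius $Z$.

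We call the slack coordinate *resource $0$*, or time, and let every arm consume $B/T$ of it. From now on, $\boldsymbol c_t$, $\hat{\boldsymbol c}_{t,a}$ and $\boldsymbol g^*$ all have an extra coordinate $0$ equal to $B/T$. This leaves (1) and the stopping rule unchanged. Multiplying all weights by $e^{\eta(t-1)B/T}$ shows that the same update reads

$$
\lambda_{t,j}=Z\,\frac{e^{\eta C_{t-1,j}}}{W_{t-1}}\quad(0\le j\le d),
\qquad W_t=\sum_{j=0}^d e^{\eta C_{t,j}}. \tag{2}
$$

Since $T$ rounds consume $B$ units of time, every run satisfies

$$
\max_{0\le j\le d}C_{\tau,j}\ge B-1. \tag{3}
$$

## 3 ALGORITHM AND THEORETICAL GUARANTEES

### 3.1 The SquareCBwK Algorithm

> **Algorithm 1: SquareCBwK (Han et al., 2023)**
>
> **Input:** $T$, $B$, oracles $\mathcal R^r,\mathcal R^c$, and parameters $Z,\gamma,\eta>0$.
>
> For $t=1,\dots,\tau$:
>
> 1. Observe $x_t$, query the oracles, and compute $\boldsymbol\lambda_t$ by (2).
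> 2. Set $\hat u_{t,a}=\hat r_{t,a}-\langle\boldsymbol\lambda_t,\hat{\boldsymbol c}_{t,a}\rangle$. Choose $b_t\in\arg\max_a\hat u_{t,a}$ and let $\Delta_{t,a}=\hat u_{t,b_t}-\hat u_{t,a}$.
> 3. Set $p_{t,a}=1/(K+\gamma\Delta_{t,a})$ for $a\ne b_t$, and give the remaining probability to $b_t$.
> 4. Play $a_t\sim p_t$ and pass the outcome to the oracles.

Han et al. write the score as $\hat r_{t,a}+\sum_{j=1}^d\lambda_{t,j}(B/T-\hat c_{t,a,j})$. This equals $\hat u_{t,a}+ZB/T$, so the gaps and the probabilities are identical to theirs. They give the dual step size only in $O(\cdot)$ form, and we use the standard tuning for their stated dual regret. Appendix A also covers other choices.

The following is their Theorem 3.1, with explicit constants added.

**Theorem 3.1.** *Suppose Assumption 2.1 and (1) hold. Run SquareCBwK with*

$$
Z=\frac TB,\qquad \eta=\sqrt{\frac{\log(d+1)}{T}},\qquad
\gamma=\sqrt{\frac{KT}{R^r+(T/B+1)^2R^c+4\log(2T)}}.
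$$

*Then*

$$
\mathrm{Reg}(T)\le\frac52\sqrt{KT\big(R^r+(T/B+1)^2R^c+4\log(2T)\big)}+\frac TB\Big(1+2\sqrt{T\log(d+1)}\Big). \tag{4}
$$

*In particular, when $B=\Omega(T)$,*

$$
\mathrm{Reg}(T)\lesssim\sqrt{KT\big(R^r+\log(dT)\big)}+\Big(\frac TB+1\Big)\sqrt{KT\,R^c}. \tag{5}
$$

The proof, in Appendix A, bounds the two terms of the identity

$$
\sum_{t=1}^\tau r_t=\underbrace{\sum_{t=1}^\tau\langle\boldsymbol\lambda_t,\boldsymbol c_t\rangle}_{\text{payment}}+\underbrace{\sum_{t=1}^\tau\big(r_t-\langle\boldsymbol\lambda_t,\boldsymbol c_t\rangle\big)}_{\text{profit}}. \tag{6}
$$

By (3), the potential $W_t$ ends up large, and it grows only when the algorithm pays. This forces a payment of nearly $ZB$. Up to the cost of exploration, each round played earns expected profit at least $(\mathrm{OPT}_{\mathrm{DP}}-ZB)/T$. This number is nonpositive, so we may count it $T$ times however early the algorithm stops.

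## 4 GUARANTEE WITH RELAXED ASSUMPTION ON $B$

For small budgets the radius $T/B$ can be wasteful. As in Agrawal and Devanur (2016) and Han et al. (2023), any upper bound on $\mathrm{OPT}_{\mathrm{DP}}/B$ can replace it. Our proof also lets the step size be tuned to $B$ instead of $T$.

**Corollary 4.1.** *Suppose Assumption 2.1 and (1) hold, and let $Z>0$ satisfy $Z\ge\mathrm{OPT}_{\mathrm{DP}}/B$. With $\eta=\sqrt{\log(d+1)/B}$ and $\gamma=2\sqrt{KT/(R^r+Z^2R^c)}$, SquareCBwK satisfies*

$$
\mathrm{Reg}(T)\le2\sqrt{KT(R^r+Z^2R^c)}+Z\Big(1+2\sqrt{B\log(d+1)}\Big).
$$

The corollary takes $Z$ as given. Han et al. estimate it in a separate exploration phase. We do not revisit that phase or their lower bounds.

## 5 CONCLUSION

The regret theorem for SquareCBwK follows from one inequality for the prices, one for the benchmark and one for the arm selection rule. Like the theorem, our argument concerns expected regret. The earlier proofs also yield high-probability bounds, which we do not claim. A natural next question is whether the same decomposition allows $Z$ to be tuned during play.

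## A PROOF OF RESULTS IN SECTION 3

### A.1 Proof of Theorem 3.1

We first prove a bound with free parameters. Call a dynamic policy *feasible* if it plays all $T$ rounds and its expected total consumption of each resource is at most $B$. The best dynamic policy is feasible once it is extended by the null arm after it stops. So is the optimal static policy of Han et al.

**Theorem A.1.** *Suppose Assumption 2.1 and (1) hold, and let $Z,\gamma,\eta>0$. If a feasible policy has expected total reward $V\le ZB$, then SquareCBwK satisfies*

$$
V-\mathbb E\sum_{t=1}^\tau r_t\le\frac{2KT}{\gamma}+\frac\gamma2\big(R^r+Z^2R^c\big)+Z\Big(1+\eta B+\frac{\log(d+1)}{\eta}\Big). \tag{7}
$$

*Proof of Theorem A.1.*

**Step 1: The algorithm's payment.** By (2) and the convexity bound $e^{\eta y}\le1+(e^\eta-1)y$ for $y\in[0,1]$,

$$
\log\frac{W_t}{W_{t-1}}=\log\sum_{j=0}^d\frac{\lambda_{t,j}}{Z}e^{\eta c_{t,j}}\le\frac{e^\eta-1}{Z}\langle\boldsymbol\lambda_t,\boldsymbol c_t\rangle .
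$$

We have $W_0=d+1$, and $W_\tau\ge e^{\eta(B-1)}$ by (3). Sum over $t\le\tau$ and use $1-\eta\le\eta/(e^\eta-1)\le1$. On every sample path,

$$
\sum_{t=1}^\tau\langle\boldsymbol\lambda_t,\boldsymbol c_t\rangle\ge Z\,\frac{\eta(B-1)-\log(d+1)}{e^\eta-1}\ge ZB-Z\Big(1+\eta B+\frac{\log(d+1)}{\eta}\Big). \tag{8}
$$

**Step 2: The best profit at fixed prices.** Fix a deterministic $\boldsymbol\lambda\in\mathbb R_+^{d+1}$ with $\|\boldsymbol\lambda\|_1=Z$, and put $u_{\boldsymbol\lambda}(x,a)=f^*(x,a)-\langle\boldsymbol\lambda,\boldsymbol g^*(x,a)\rangle$. Let $a_t^\circ$ be the arms of the feasible policy. It consumes at most $B$ of every resource in expectation, time included. Hence

$$
\mathbb E_{x\sim P_{\mathcal X}}\max_a u_{\boldsymbol\lambda}(x,a)\ge\frac1T\,\mathbb E\sum_{t=1}^Tu_{\boldsymbol\lambda}(x_t,a^\circ_t)\ge\frac{V-ZB}{T}. \tag{9}
$$

**Step 3: The cost of exploration.** Let $u_{t,a}=u_{\boldsymbol\lambda_t}(x_t,a)$ and $\varepsilon_{t,a}=u_{t,a}-\hat u_{t,a}$, and drop the index $t$ in this step. Every arm satisfies $p_a\Delta_a\le1/\gamma$ and $1/p_a\le K+\gamma\Delta_a$. For the greedy arm $b$, this holds because $\Delta_b=0$ and $p_b\ge1/K$. For any arm $i$,

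$$
\begin{aligned}
u_i-\sum_ap_au_a
&=\sum_ap_a\Delta_a-\Delta_i+\sum_a\big(\mathbf 1\{a=i\}-p_a\big)\varepsilon_a\\
&\le\frac K\gamma-\Delta_i+\frac1\gamma\Big(\frac1{p_i}-1\Big)+\frac\gamma4\sum_ap_a\varepsilon_a^2\\
&\le\frac{2K}{\gamma}+\frac\gamma4\sum_ap_a\varepsilon_a^2 .
\end{aligned} \tag{10}
$$

The second line uses $y\varepsilon_a\le y^2/(\gamma p_a)+\gamma p_a\varepsilon_a^2/4$ and the identity $\sum_a(\mathbf 1\{a=i\}-p_a)^2/p_a=1/p_i-1$.

**Step 4: The algorithm's profit.** The history $\mathscr F_{t-1}$ of the first $t-1$ rounds determines $\boldsymbol\lambda_t$ and the event $\{t\le\tau\}$, and it is independent of $x_t$. On that event, (10) and then (9) give

$$
\mathbb E\Big[r_t-\langle\boldsymbol\lambda_t,\boldsymbol c_t\rangle+\frac\gamma4\varepsilon_{t,a_t}^2\,\Big|\,\mathscr F_{t-1}\Big]
\ge\mathbb E\big[\max_au_{t,a}\,\big|\,\mathscr F_{t-1}\big]-\frac{2K}\gamma
\ge\frac{V-ZB}{T}-\frac{2K}\gamma .
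$$

Multiply by $\mathbf 1\{t\le\tau\}$, take expectations and sum over $t\in[T]$. The right side is negative and $\mathbb E\tau\le T$, so

$$
\mathbb E\sum_{t=1}^\tau\big(r_t-\langle\boldsymbol\lambda_t,\boldsymbol c_t\rangle\big)\ge V-ZB-\frac{2KT}\gamma-\frac\gamma4\,\mathbb E\sum_{t=1}^\tau\varepsilon_{t,a_t}^2 . \tag{11}
$$

Since $|\varepsilon_{t,a}|\le|\hat r_{t,a}-f^*(x_t,a)|+Z\|\hat{\boldsymbol c}_{t,a}-\boldsymbol g^*(x_t,a)\|_\infty$, condition (1) bounds the last expectation by $2(R^r+Z^2R^c)$. Adding the expectation of (8) to (11) gives (7). ∎

*Proof of Theorem 3.1.* Apply Theorem A.1 with $V=\mathrm{OPT}_{\mathrm{DP}}\le T=ZB$. Write $U=R^r+(Z+1)^2R^c+4\log(2T)$, so that $\gamma=\sqrt{KT/U}$. The first two terms of (7) sum to at most $\frac52\sqrt{KTU}$. Since $B\le T$, the third is at most $Z\big(1+2\sqrt{T\log(d+1)}\big)$. This proves (4).

If $B=\Omega(T)$, then $Z=O(1)$. Now (5) follows from subadditivity of the square root, together with $\log(d+1)\le\log(dT)$ and $\log(2T)\le2\log(dT)$. ∎

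**Remark A.1.** Only Step 1 uses the formula (2). Suppose instead that the prices come from any dual algorithm with regret at most $D$ over the rounds played, for the losses $\boldsymbol\lambda\mapsto ZB/T-\langle\boldsymbol\lambda,\boldsymbol c_t\rangle$ used by Han et al. Comparing with the vector that puts mass $Z$ on a maximizer in (3) shows that the payment is at least $Z(B-1)-D$. Then (7) holds with its last term replaced by $Z+D$. Thus (5) holds for every implementation of the dual update that meets their stated dual regret bound.

## B PROOF OF RESULTS IN SECTION 4

*Proof of Corollary 4.1.* Apply Theorem A.1 with $V=\mathrm{OPT}_{\mathrm{DP}}$. For the stated $\gamma$ and $\eta$, each of the first two terms of (7) equals $\sqrt{KT(R^r+Z^2R^c)}$, and $\eta B=\log(d+1)/\eta=\sqrt{B\log(d+1)}$. ∎
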